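# Functional Screened Double-Sparsity Estimator for Functional Linear Regression with Many Ill-Posed Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In sensor studies, a scalar outcome often depends on only some of the recorded signals, and on each of them only during part of the recording. Cao et al. (2026) called this structure double-sparsity. They stated an oracle property for a fixed number of covariates, using an eigenvalue bound that excludes ill-posedness. We propose the Functional Screened Double-Sparsity (FsDoS) estimator and prove its oracle property for exponentially many correlated, ill-posed covariates with four moments. It selects the active covariates and vanishes on all zero subregions at once. It is also asymptotically normal. For a fixed active set and covariances that are smooth off the diagonal, its variance is that of an oracle who knows the zero subregions. The difficulty of the problem is governed by the total length $\ell$ of the nonzero subregions. With smoothness $\delta$, degree of ill-posedness $a$ and $\gamma=\delta+a$, the accuracy $(\log n/n)^{\delta/(2\gamma+1)}$ is attainable in uniform estimation and in subregion recovery if and only if $\ell^{2\gamma+1}=O(n^{2\gamma-1}\log n)$. Above this threshold we determine the minimax exponent.

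## 1 Introduction

A motion sensor records many curves for each subject. When a health score is regressed on these curves, the analyst wants to know which curves matter and when they matter. The first question concerns global sparsity and the second concerns local sparsity.

Global sparsity has a developed theory. Gertheiss et al. (2013) used a group penalty. Guo et al. (2023) proved selection consistency and minimax prediction rates in high dimensions, with selection relying on an irrepresentable condition. Wu et al. (2026) extended this work to generalized models. These results do not locate zero subregions. Local sparsity has been studied mainly for one covariate (James et al., 2009; Zhou et al., 2013; Hall and Hooker, 2016; Lin et al., 2017), and recently by Bayesian methods (Zhu et al., 2026). For vectors with both kinds of sparsity, Liu et al. (2025) found optimal conditions for exact recovery. They require every nonzero coordinate to exceed the noise level, which fails for a continuous function near the edge of its support.

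The closest work is that of Cao et al. (2026), whose arXiv version we follow. For their FadDoS estimator, with a fixed number of covariates and $\delta>5/2$, they state the uniform rate $n^{-(2\delta-3)/(4\delta-2)}$ and a pointwise oracle property. Their proofs treat the normalized spline design as well conditioned. Proposition 1 below shows that this is incompatible with their bounded covariates, and that their tuning conditions do not guarantee local zeros.

We therefore construct a different estimator, and make three contributions.

- **Oracle property.** We allow ill-posed covariates, every $\delta>0$, and growing numbers of candidate and active covariates. Zero subregions are recovered simultaneously over all covariates and time points. We need no irrepresentable condition, eigenvalue gap or known eigenbasis.
- **Optimal rates.** We find the exact order of the total support length up to which the one-covariate rate persists, and the minimax exponent beyond it. To our knowledge, these are the first minimax results for zero-subregion recovery with many functional covariates.
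- **Gains from local sparsity.** Local sparsity lowers the asymptotic variance. It can also raise, by a power of $n$, the number of active covariates that can be handled without loss of rate.

Section 2 defines the estimator and Section 3 states its properties. Section 4 gives examples and comparisons, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Global and Local Sparsity

We observe independent copies of $(Y,X_1,\dots,X_J)$ with

$$Y_i=\sum_{j=1}^J\langle X_{ij},\beta_j\rangle+\epsilon_i,\qquad i=1,\dots,n,$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$ and $\epsilon_i\sim N(0,\sigma^2)$ is independent of the covariates. As in the proofs of Cao et al., we omit the intercept.

Let $S_j=\{t:\beta_j(t)\ne0\}$ and $\mathcal A=\{j:S_j\neq\emptyset\}$. For $E\subseteq[0,1]$, let $E^\rho$ consist of the points of $[0,1]$ at distance at most $\rho$ from $E$. Write $S=(S_j)_j$ and $S^\rho=(S_j^\rho)_j$. We use $|\cdot|$ for the length of a set and for the Euclidean norm of a vector. The operation $[x]_\tau$ clips each coordinate of $x$ to $[-\tau,\tau]$.

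Three numbers describe double-sparsity. The total length of the sets $S_j^\rho$ is at most $\ell$, and every point of $S_j$ lies within $\rho$ of a point where $|\beta_j|\ge b$. When $\rho=1$, this says only that at most $\ell$ covariates are active and that each has $\|\beta_j\|_\infty\ge b$.

### 2.2 Wavelet Representation

Fix $\delta>0$, $a\ge0$ and an integer $p>\max(\delta,a)$, and put $\gamma=\delta+a$. Let $\{\psi_{qk}\}$ be an orthonormal basis of Cohen et al. (1993) with $p$ continuous derivatives and at least $p$ vanishing moments. The resolution $q$ runs over $q_0,2q_0,4q_0,\dots$, and the scaling functions are listed at $q_0$. The function $\psi_{qk}$ is supported on a closed interval $I_{qk}$.

For $\alpha=(j,q,k)$, define

$$Z_{i\alpha}=q^a\langle X_{ij},\psi_{qk}\rangle,\qquad \theta_\alpha=q^{-a}\langle\beta_j,\psi_{qk}\rangle .$$

Then $Y_i=Z_i^T\theta+\epsilon_i$. Let $\Sigma=\mathbb E Z_iZ_i^T$. For a vector $x$, a family of sets $E=(E_j)_j$ and a resolution bound $Q$, put

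$$\beta_j[x,Q]=\sum_{q\le Q}\sum_kq^ax_{jqk}\psi_{qk},\qquad \mathcal B(E,Q)=\{(j,q,k):q\le Q,\ I_{qk}\cap E_j\ne\emptyset\}.$$

### 2.3 Functional Screened Double-Sparsity Estimator

Set

$$n_1=\Big\lceil \frac n{\log n}\Big\rceil,\qquad M_0=\Big\{\frac{n_1}{\log(Jn)}\Big\}^{1/(2\gamma+1)},\qquad H_0=\Big(\frac{M_0^{2\gamma}}{\ell}\Big)^{1/(2\gamma+1)},$$

$$M=\min\Big\{\frac{c_1n}{\ell},\,n^{2/(2\gamma+1)}\Big\},\qquad H=\min\Big\{\Big(\frac n{\log n}\Big)^{1/(2\gamma+1)},\,\frac{n^{2\gamma/(2\gamma+1)}}{\ell}\Big\}.$$

Also set $H_1=n^{1/(2\gamma+1)}\log\log n$, $\lambda=2\sigma M_0^{-\gamma-1/2}$ and $\tau=c_2H^{-\delta}$. The constant $c_1$ is chosen small enough, and then $c_2$ large enough.

**Step 1 (screening).** Let $w_\alpha=(n_1^{-1}\sum_{i\le n_1}Z_{i\alpha}^2)^{1/2}$. Among vectors supported on $q\le M_0$, let $\tilde\theta$ minimize

$$\frac1{n_1}\sum_{i\le n_1}(Y_i-Z_i^Tx)^2+4\lambda\sum_\alpha w_\alpha|x_\alpha|.$$

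Put $\hat S_j=\{t:|\beta_j[\tilde\theta,H_0](t)|\ge b/2\}^\rho$.

**Step 2 (refitting).** Let $\hat\theta$ be the least squares estimator supported on $\mathcal B(\hat S,M)$, computed from the observations $i>n_1$. Let $G$ be its unnormalized Gram matrix.

**Step 3 (thresholding).** With $\bar\beta_j=\beta_j[\hat\theta,H]$, the FsDoS estimator is

$$\hat\beta_j(t)=\mathbb I\{|\bar\beta_j(t)|>\tau\}\Big(\bar\beta_j(t)+\big[\beta_j[\hat\theta,H_1](t)-\bar\beta_j(t)\big]_\tau\Big).$$

The computation consists of one lasso and one least squares fit. The wavelet lasso appears in Zhao et al. (2012), sample splitting after screening in Wasserman and Roeder (2009), and a two-stage search for null regions in Zhou et al. (2013).

Three features matter here. Enlarging the screened set by $\rho$ captures the edges of the support, where the signal is too small to detect. Fitting at a resolution $M$ much finer than $H$ controls the bias that omitted coefficients transmit through correlation. The clipped term removes the pointwise bias while preserving the uniform rate.

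## 3 Asymptotic Properties

The quantities $J,\ell,\rho,b$ and the distribution of the data may depend on $n$. Constants $c,C>0$ depend only on $a,\delta,\kappa,L,\sigma$ and the basis. We assume the following.

**(A.1)** For some $\kappa\ge4$ and all square-summable $x$,
$$\mathbb E(Z_i^Tx)^2\ge\kappa^{-1}|x|^2,\qquad \{\mathbb E(Z_i^Tx)^4\}^{1/2}\le\kappa|x|^2.$$

**(A.2)** $\|\beta_j\|_{C^\delta}\le L$ for all $j$. Here $\delta=\xi+\zeta$ with $\xi$ an integer and $0<\zeta\le1$. The norm is the sum of $\max_{i\le\xi}\|\beta_j^{(i)}\|_\infty$ and the $\zeta$-Hölder constant of $\beta_j^{(\xi)}$.

**(A.3)** $\sum_j|S_j^\rho|\le\ell$, and $S_j\subseteq\{|\beta_j|\ge b\}^\rho$ for all $j$.

**(A.4)** $\ell\ge1$, $H_0^{-1}\le\rho\le1$, $b\le1$ and $bH_0^\delta\to\infty$.

Assumption (A.1) combines a link condition of the type used by Cardot and Johannes (2010) with a fourth moment bound. Square-integrable covariates correspond to $a>1/2$. For $a\le1/2$ the covariates are generalized processes, such as white noise when $a=0$.

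If $\rho$ and $b$ are constant, (A.4) reduces to
$$1\le\ell=o\Big[\{n/(\log n\,\log(Jn))\}^{2\gamma/(2\gamma+1)}\Big].$$
In particular, every fixed finite collection of nonzero coefficient functions is covered when $\log J\le n^{1-\varepsilon}$, by taking $\rho=1$ and $b=H_0^{-\delta/2}$.

We use the following standard properties of the basis (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3).

**Lemma 1.**

1. *There are at most $2q$ functions at resolution $q$, with $|I_{qk}|\le C/q$ and $\|\psi_{qk}\|_\infty\asymp q^{1/2}$.*
2. *A subinterval of length $x$ meets at most $C(qx+1)$ of the $I_{qk}$. If $qx\ge C$, it contains at least $cqx$ disjoint ones.*
3. *$|\langle f,\psi_{qk}\rangle|\le Cq^{-\delta-1/2}\|f\|_{C^\delta}$ and $\|\sum_kx_k\psi_{qk}\|_{C^\delta}\le Cq^{\delta+1/2}\max_k|x_k|$.*
4. *For $Q\ge q_0$, the kernel $\sum_{q\le Q}\sum_k\psi_{qk}(t)\psi_{qk}(u)$ integrates to one in $u$ and vanishes for $|t-u|>C/Q$.*

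Let $\mathcal P_n$ be the class of distributions satisfying (A.1)–(A.3). Define

$$\ell_n^*=(n^{2\gamma-1}\log n)^{1/(2\gamma+1)},\qquad R_n=\max(1,\ell/\ell_n^*)^{2\gamma+1},\qquad r_n=H^{-\delta}=\Big(\frac{R_n\log n}{n}\Big)^{\delta/(2\gamma+1)}.$$

**Theorem 1 (Convergence).** *Under (A.4), with probability tending to one uniformly over $\mathcal P_n$,*
$$\max_{j\le J}\|\hat\beta_j-\beta_j\|_\infty\le2c_2r_n.$$

The rate does not involve $J$. For $\ell\le\ell_n^*$ it does not involve $\ell$ either.

Say that estimated sets $\hat E_j$ *recover the subregions at level $r$* if
$$\{|\beta_j|\ge r\}\subseteq\hat E_j\subseteq S_j\quad\text{for all }j.$$
Theorem 3 will show that FsDoS does so at level $2c_2r_n$. The next result describes how far any method can improve on this.

**Theorem 2 (Optimality).** *Assume (A.4).*

1. *Let $J\ge\ell$ and $b\le c_3\rho^\delta$, where $c_3$ is a small constant. There are $c,C>0$ such that the following holds for large $n$, with $\underline r_n=c\,r_n\exp(-C\sqrt{\log R_n})$. Every estimator $\check\beta$ and all estimated sets $\hat E_j$ satisfy*
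$$\inf_{\mathcal P_n}P\Big(\max_j\|\check\beta_j-\beta_j\|_\infty\le\underline r_n\Big)\le\frac12,\qquad \inf_{\mathcal P_n}P(\text{recovery at level }\underline r_n)\le\frac12 .$$
*This remains true if the covariates are Gaussian and $\mathcal A$ is known.*
2. *If $\log R_n\ge(\log\log n)^2$, a modified estimator has uniform error and recovery level at most $Cr_n\exp(-c\sqrt{\log R_n})$, with probability tending to one uniformly over $\mathcal P_n$.*

The condition $b\le c_3\rho^\delta$ ensures that the Hölder ball contains a bump of height $b$ and width $\rho$.

Since $R^{\delta/(2\gamma+1)}\exp(-C\sqrt{\log R})\to\infty$ as $R\to\infty$, the rate $(\log n/n)^{\delta/(2\gamma+1)}$ is attainable **if and only if** $\ell=O(\ell_n^*)$. In that range FsDoS is minimax up to a constant. In the remaining range it attains the minimax exponent. Part 2 shows that the subpolynomial factor in part 1 cannot be removed.

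Before stating the oracle property, we explain why we do not work with FadDoS. Let $U$ be the matrix with entries $\langle X_i,B_k\rangle$, where the $B_k$ are B-splines on $M_n$ equal subintervals.

**Proposition 1.** *Let $J=1$.*

1. *If $\|X\|_2\le A$ almost surely, the smallest eigenvalue of $(M_n/n)U^TU$ is at most $A^2/M_n$.*
2. *There are a bounded covariate and tuning parameters satisfying the conditions of Theorem 3 of Cao et al. with the following property. If the adaptive weights are $O_p(1)$, then for every $t$ the probability that FadDoS vanishes at $t$ tends to zero.*

Part 1 rules out the lower eigenvalue bound in their Lemma 2. In part 2, the weights are $O_p(1)$ whenever $\beta\ne0$ and the initial estimator is consistent.

For given $(j,t)$, define $g$ by $g^Tx=\beta_j[x,H_1](t)$. Put
$$V(E)=\max\{2g^Tx-x^T\Sigma x:\ \operatorname{supp}x\subseteq\mathcal B(E,M)\},\qquad \hat V=n\,g^TG^{-1}g.$$
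The oracle estimator applies $g$ to the full-sample least squares fit on $\mathcal B(S,M)$, so it uses both the active set and the zero subregions. Its conditional variance is asymptotically $\sigma^2V(S)/n$. To match this variance exactly, we use one further assumption.

**(A.5)** The set $\mathcal A$, the functions $\beta_j$ and the joint law of the active covariates do not depend on $n$, and $\rho\to0$. For $j,l\in\mathcal A$, the kernel $\mathbb EX_j(u)X_l(v)$ has continuous mixed derivatives of order up to $p$ in each variable on $\{u\neq v\}$.

For generalized processes, the kernel is understood through test functions with disjoint supports. By compactness, fixed coefficient functions satisfy the second part of (A.3) for every $\rho$ with some $b(\rho)>0$. Hence a sufficiently slow sequence $\rho\to0$ is always admissible.

**Theorem 3 (Oracle Property of FsDoS).** *Assume (A.1)–(A.4).*

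1. *(Global and local selection.) With probability tending to one uniformly over $\mathcal P_n$, we have $\{j:\hat\beta_j\not\equiv0\}=\mathcal A$ and, simultaneously for all $j$ and $t$,*
$$\hat\beta_j(t)=0\ \text{ if }|\beta_j(t)|\le\tau/2,\qquad \operatorname{sgn}\hat\beta_j(t)=\operatorname{sgn}\beta_j(t)\ \text{ if }|\beta_j(t)|\ge2\tau .$$
2. *(Normality.) Let $\ell=o(n^{(2\gamma-1)/(2\gamma+1)})$. For every sequence $(j,t)$ with $|\beta_j(t)|\ge2\tau$,*
$$\frac{\sqrt n\{\hat\beta_j(t)-\beta_j(t)\}}{\sigma\hat V^{1/2}}\overset d\to N(0,1),\qquad \{1-o_p(1)\}V(S)\le\hat V\le\{1+o_p(1)\}V(S^\rho).$$
3. *(Oracle variance.) Suppose also that (A.5) holds, that $(j,t)$ is fixed, and that $t$ is not on the boundary of the support of any $\beta_l$. Then $\hat V/V(S)\to1$ in probability.*

Thus, even with a growing active set, the variance is asymptotically no larger than that of an oracle who knows all zero subregions up to a margin $\rho$.

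## 4 Examples and Comparison with Existing Results

**Covariates.** For a Gaussian covariate, (A.1) holds when its reproducing kernel space is the Sobolev space of order $a$ with an equivalent norm. Examples are the stationary Ornstein–Uhlenbeck process ($a=1$) and the Matérn processes, whose kernels are smooth off the diagonal. Independent copies may be mixed by any matrix with singular values bounded away from zero and infinity.

**Rate.** The eigenvalue bound of Cao et al. corresponds to $a=0$. In that case, Theorem 1 replaces their rate $n^{-(2\delta-3)/(4\delta-2)}$ by the optimal $(\log n/n)^{\delta/(2\delta+1)}$. For $\delta=3$, the exponent rises from $3/10$ to $3/7$, and the number of active covariates may be of order $n^{5/7}$.

**Number of covariates.** Let $J$ grow polynomially, let $\gamma>1/2$, and take $\rho=n^{-\varsigma}$ with $0<\varsigma<(2\gamma+1)^{-2}$. Suppose that $\ell_n^*n^\varsigma$ coefficient functions are bumps of width $\rho$ and height $c\rho^\delta$ at unknown locations. Then $\ell\asymp\ell_n^*$, and FsDoS attains the one-covariate rate. With equally many active covariates and no local sparsity, Theorem 2 shows that every estimator loses a factor $n^{\delta\varsigma-o(1)}$.

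**Variance.** Take two active covariates whose pairs $(Z_{1qk},Z_{2qk})$ are independent over $(q,k)$, centered, with unit variances and correlation $\omega$. If $\beta_1(t)\ne0$ and $\beta_2$ vanishes near $t$, then $V(S)\sim|g|^2$ for $j=1$. Least squares that uses only the active set gives $|g|^2/(1-\omega^2)$.

## 5 Conclusion

The total length of the nonzero subregions determines how accurately a doubly sparse model can be recovered. FsDoS attains the optimal accuracy up to the critical length $\ell_n^*$ and the optimal exponent beyond it, and it has the oracle property for ill-posed covariates.

Some questions remain. The tuning parameters depend on the class, so the procedure is not adaptive. We do not claim that the screening condition $bH_0^\delta\to\infty$ is the weakest possible. Above $\ell_n^*$, the upper and lower bounds still differ by a factor of at most $C\exp(C\sqrt{\log R_n})$.

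# Supplementary Material

## S1 Preliminaries

Throughout, $n$ is large, and "with high probability" means with probability tending to one uniformly over $\mathcal P_n$. Put
$$\nu_0=H_0^{-\gamma-1/2},\qquad \nu=H^{-\gamma-1/2},\qquad \chi=\ell\, n^{-(2\gamma-1)/(2\gamma+1)}.$$
Then $\nu_0^2=\ell M_0^{-2\gamma}$ and $n\nu^2=R_n\log n=\max(\log n,\chi^{2\gamma+1})$.

By (A.4), $H_0\to\infty$. The definitions give $M_0\ge H_0^{1+1/(2\gamma)}$, $n/\ell\ge M_0H_0^{2\gamma+1}$ and $H\ge\min(M_0,H_0^{2\gamma+1})$. Hence
$$\rho^{-1}\log(e/\rho)\le M_0\le M,\qquad H/H_0\to\infty. \tag{S1}$$
The definition of $M$ gives
$$\ell M=n\min(c_1,\chi),\qquad n\ell M^{-2\gamma}\le C\max(\chi,\chi^{2\gamma+1})\le Cn\nu^2. \tag{S2}$$

Each component of $S_j^\rho$ has length at least $\rho$, so there are at most $\ell/\rho$ components in total. By Lemma 1, at most $C\ell(q+1/\rho)$ indices of resolution $q$ meet them, and $|\theta_\alpha|\le Cq^{-\gamma-1/2}$. Let $\theta^Q$ be the restriction of $\theta$ to $q\le Q$. Summing over dyadic $q$ gives, for $Q\ge M_0$,
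$$\#\mathcal B(S^\rho,Q)\le C\ell Q,\qquad |\theta-\theta^Q|^2\le C\ell Q^{-2\gamma}. \tag{S3}$$
Lemma 1 also gives $\sum_k|\psi_{qk}(t)|\le Cq^{1/2}$. Therefore, for every $x$ and $Q\ge q_0$,
$$\max_j\|\beta_j[x,Q]-\beta_j\|_\infty\le CQ^{a+1/2}\sup_\alpha|x_\alpha-\theta_\alpha|+CQ^{-\delta}. \tag{S4}$$

The next lemma is Theorem 3.1 of Oliveira (2013), specialized to (A.1).

**Lemma 2.** *Fix a $d$-dimensional space of square-summable vectors. With probability at least $1-2e^{-y}$, all $x$ in this space satisfy*
$$\frac1N\sum_{i=1}^N(Z_i^Tx)^2\ge\Big\{1-C\sqrt{(d+y)/N}\Big\}x^T\Sigma x.$$

## S2 Proofs

### S2.1 Proof of Theorem 1

*A restricted eigenvalue bound.* Write $\|x\|_{n_1}^2=n_1^{-1}\sum_{i\le n_1}(Z_i^Tx)^2$ and $|x|_w=\sum w_\alpha|x_\alpha|$. There are at most $4Jn$ indices with $q\le M_0$. Let $d=\lfloor cn_1/\log(Jn)\rfloor$, which tends to infinity.

Apply Lemma 2 with $y=d\log(4Jn)+\log n$ and take a union bound over supports. For small $c$, with high probability, $\|z\|_{n_1}^2\ge|z|^2/(2\kappa)$ for all $d$-sparse $z$ on these indices. In particular, all $w_\alpha$ are positive.

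We extend this bound by the transfer argument of Oliveira (2013). Given $x\ne0$, let $z$ be the average of $d$ independent vectors, each equal to $|x|_w\operatorname{sgn}(x_\alpha)e_\alpha/w_\alpha$ with probability $w_\alpha|x_\alpha|/|x|_w$. Then $\mathbb Ez=x$ and $\mathbb E\|z\|_{n_1}^2\le\|x\|_{n_1}^2+|x|_w^2/d$. Since $\mathbb E|z|^2\ge|x|^2$ and $1/d\le C\lambda^2$,
$$|x|^2\le C(\|x\|_{n_1}^2+\lambda^2|x|_w^2). \tag{S5}$$

*Screening.* The vector $\theta^{M_0}$ is supported on $\mathcal B_0=\mathcal B(S,M_0)$. By (A.1), (S3) and Chebyshev's inequality, with high probability,
$$\|\theta-\theta^{M_0}\|_{n_1}^2\le C\nu_0^2,\qquad \lambda^2\sum_{\alpha\in\mathcal B_0}w_\alpha^2\le C\lambda^2\ell M_0\le C\nu_0^2.$$
A conditional Gaussian tail bound gives $|n_1^{-1}\sum_{i\le n_1}\epsilon_iZ_{i\alpha}|\le\lambda w_\alpha$ for all indices with $q\le M_0$, except with probability $8/(Jn)$.

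Let $\Delta=\tilde\theta-\theta^{M_0}$. Comparing the lasso objective at $\tilde\theta$ and $\theta^{M_0}$ in the usual way yields
$$\tfrac12\|\Delta\|_{n_1}^2+2\lambda|\Delta|_w\le2\|\theta-\theta^{M_0}\|_{n_1}^2+8\lambda|\Delta_{\mathcal B_0}|_w\le C(\nu_0^2+\nu_0|\Delta|).$$
By (S5),
$$|\Delta|^2\le C(\nu_0^2+\nu_0|\Delta|)+C(\nu_0^2+\nu_0|\Delta|)^2.$$
Since $\nu_0\to0$, this gives $|\Delta|\le C\nu_0$, and hence $|\tilde\theta-\theta|\le C\nu_0$. By (S4) and (A.4), the functions $\beta_j[\tilde\theta,H_0]$ have uniform error at most $CH_0^{-\delta}<b/2$. Assumption (A.3) now gives
$$S_j\subseteq\hat S_j\subseteq S_j^\rho\quad\text{for all }j. \tag{S6}$$

*Refitting.* By (S2) and (S3), $\#\mathcal B(S^\rho,M)\le Cc_1n$, where $C$ does not depend on $c_1$. For small $c_1$, Lemma 2 on this deterministic set and (S6) give $G\succeq cnI$ with high probability.

Let $f=(Z_i^T(\theta-\theta^M))_{i>n_1}$. By Chebyshev's inequality, $|f|^2\le Cn\ell M^{-2\gamma}$ with high probability.

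Condition on the first $n_1$ observations and on all covariates, and suppose these events hold. By (S6), $\theta^M$ belongs to the fitted model. Hence
$$\hat\theta-\theta^M=W+\Delta_1,\qquad W\sim N(0,\sigma^2G^{-1}),\qquad |x^T\Delta_1|\le(x^TG^{-1}x)^{1/2}|f| \tag{S7}$$
for every $x$ in that model, where $\Delta_1$ is the least squares coefficient of $f$.

By (S2), $|\Delta_1|\le C\nu$ and $|\theta-\theta^M|\le C\nu$. The vector $W$ has at most $n$ coordinates, each with variance at most $C/n$. Thus $\max_\alpha|W_\alpha|\le C(\log n/n)^{1/2}\le C\nu$ with high probability. By (S4), for $c_2$ large,
$$\max_j\|\bar\beta_j-\beta_j\|_\infty\le CH^{-\delta}\le\tau/2. \tag{S8}$$
Step 3 changes $\bar\beta_j(t)$ by at most $\tau$, which proves the theorem. ∎

### S2.2 Proof of Theorem 2

Unknown covariance is known to obstruct estimation of functionals in dense regression (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Bradic et al., 2022; see also Lu, 2026). A factor $\exp(-C\sqrt{\log n})$ also occurs in a lower bound of Aronow and Lopatto (2026) for variance estimation. We need a bound that respects the Hölder constraint and distinguishes many locations, and we obtain it by coupling.

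**Lemma 3.** *Let $m\ge0$ be an integer, $K=\lceil11ne^m\rceil$, $2\le N\le K$ and $\eta>0$. Fix disjoint sets $\Lambda_0,\dots,\Lambda_m$ of $K$ indices each, and a square-summable vector $\theta^\circ$. For each $h\le N$ there is a prior on $\theta$ and on Gaussian designs satisfying (A.1) under which $\theta-\theta^\circ$*

- *equals $2^{-m}\eta e_h$ on $\Lambda_0$,*
- *has entries of size at most $2m\eta/\sqrt K$ on $\Lambda_1,\dots,\Lambda_m$, and*
- *vanishes elsewhere.*

*If $P_h$ is the resulting mixture law of the sample, every estimator $\hat h$ satisfies*
$$\frac1N\sum_hP_h(\hat h=h)\le\frac{14n\eta^2e^{-m^2}/\sigma^2+\log2}{\log N}.$$

*Proof.* Draw $T_1,\dots,T_m$ independently from Haar measure on the orthogonal group of $\mathbb R^K$. Let $U_{i0},\dots,U_{im}$ be independent $N(0,I_K)$ vectors, and set
$$Z_{i,\Lambda_0}=U_{i0},\qquad Z_{i,\Lambda_l}=U_{il}-\tfrac12T_lU_{i,l-1}.$$
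All other coordinates are independent standard normal. Given the $T_l$, the covariance has spectrum in $[1/4,9/4]$, so (A.1) holds with $\kappa=4$.

Put $v_0=e_h$ and $v_l=T_lv_{l-1}$. Telescoping gives
$$\sum_{l=0}^m2^{l-m}v_l^TZ_{i,\Lambda_l}=v_m^TU_{im}.$$
On $\Lambda_l$ with $l\ge1$, set $\theta-\theta^\circ=2^{l-m}\eta[v_l]_{2m/\sqrt K}$. Each such $v_l$ is uniform on the sphere, so $P(\sqrt K|v_{l1}|>x)\le2e^{-x^2/2}$. Integrating this bound shows that clipping changes $v_l$ by at most $4e^{-2m^2}$ in expected squared norm. Therefore
$$\mathbb E\{Z_i^T(\theta-\theta^\circ)-\eta v_m^TU_{im}\}^2\le12\eta^2e^{-m^2}. \tag{S9}$$

We now build a second chain that starts at $v_0'=e_1$ and produces the same covariates. At step $l$, let $\Pi$ be the projection onto the span of $U_{1,l-1},\dots,U_{n,l-1}$, and let $\Pi^\perp=I-\Pi$. Write $v=v_{l-1}$ and $v'=v'_{l-1}$. Let $O_l$ be the reflection, or the identity, that fixes this span and sends $\Pi^\perp v'$ to a nonnegative multiple of $\Pi^\perp v$. Set $T_l'=T_lO_l$ and $v_l'=T_l'v'$.

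Given all the $U$'s and $T_1,\dots,T_{l-1}$, the matrix $T_l'$ is Haar distributed. Hence $(U,T')$ has the same law as $(U,T)$. Also $T_l'U_{i,l-1}=T_lU_{i,l-1}$, so the covariates are unchanged. It follows that the law $P_*$ of
$$\big(Z_i,\ Z_i^T\theta^\circ+\eta v_m'^TU_{im}+\epsilon_i\big)_{i\le n}$$
does not depend on $h$.

By construction,
$$|v_l-v_l'|^2=|\Pi(v-v')|^2+(|\Pi^\perp v|-|\Pi^\perp v'|)^2.$$
Since $v$ and $v'$ are unit vectors, $\big||\Pi^\perp v|^2-|\Pi^\perp v'|^2\big|\le2|\Pi(v-v')|$. The second term is therefore at most $8|\Pi(v-v')|^2$ when $|\Pi v|^2\le1/2$. It is always at most $|v-v'|^2$.

The projection $\Pi$ is uniform of rank $n$ and independent of $(v,v')$. Thus $\mathbb E|\Pi x|^2=(n/K)|x|^2$ for fixed $x$, and $P(|\Pi v|^2>1/2\mid v,v')\le2n/K$. Consequently
$$\mathbb E|v_l-v_l'|^2\le\frac{11n}K\,\mathbb E|v-v'|^2,\qquad\text{so}\qquad \mathbb E|v_m-v_m'|^2\le2e^{-m^2}.$$

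Both $v_m$ and $v_m'$ are independent of the $U_{im}$. Conditionally on everything except the errors, the two response vectors are Gaussian with covariance $\sigma^2I$. The data processing inequality and (S9) give
$$\mathrm{KL}(P_h,P_*)\le\frac{n\eta^2}{2\sigma^2}(2\cdot12+2\cdot2)e^{-m^2}.$$
Fano's inequality completes the proof. ∎

*Proof of part 1.* Divide $[0,1]$ into $\lceil1/\rho\rceil$ equal cells. For $j\le\lfloor\ell\rfloor$, let $\beta_j^\circ$ have a smooth bump of height $b$ in the first half of every cell and vanish elsewhere. Let the other $\beta_j^\circ$ be zero, and let $\theta^\circ$ be the coefficient vector. For small $c_3$, we have $\|\beta_j^\circ\|_{C^\delta}\le Cb\rho^{-\delta}\le L/3$. Any perturbation of the active functions within the second halves of the cells preserves (A.3) and the active set.

Take
$$m=\big\lceil\sqrt{\log R_n}\big\rceil,\qquad \eta=\varepsilon\nu e^{-(2\gamma+2)m},$$
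where $\varepsilon$ is a small constant. Let $q$ be the resolution in $(H/2,H]$. By (S1), $\rho H\to\infty$. Hence the open third quarters of the cells of the active covariates contain at least $c\ell H$ wavelets of resolution $q$, with disjoint supports within each covariate.

Since $\ell H$ exceeds a positive power of $n$, we can choose $N=\lceil n^c\rceil\le n$ of these wavelets, which we call targets. They form the first $N$ elements of $\Lambda_0$. The perturbation on $\Lambda_0$ has Hölder norm at most $C\eta H^{\gamma+1/2}\le C\varepsilon$.

If $m\ge1$, then $R_n>1$ and $\nu=\ell^{\gamma+1/2}n^{-\gamma}$. Choose $\Lambda_1,\dots,\Lambda_m$ among wavelets supported in the open fourth quarters, at one resolution $Q\asymp mK/\ell$. This is possible by Lemma 1, because $K/\ell\ge H$. The perturbation on these sets has Hölder norm at most
$$CQ^{\gamma+1/2}m\eta K^{-1/2}\le Cm^{\gamma+3/2}e^{\gamma m}\eta/\nu\le C\varepsilon.$$
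Complete $\Lambda_0$ with arbitrary unused indices. For small $\varepsilon$, the priors of Lemma 3 are supported on $\mathcal P_n$.

We have $n\eta^2e^{-m^2}\le\varepsilon^2\log n$. For small $\varepsilon$ and large $n$, no estimator identifies $h$ with average probability above $1/2$.

The coefficient functions vanish on the supports of all targets except the $h$th. On that support, the absolute value reaches at least
$$c2^{-m}\eta H^{a+1/2}\ge c\,r_ne^{-Cm}.$$
Choose the constants in $\underline r_n$ so that this exceeds $2\underline r_n$. Then each of the two events in the theorem determines $h$, which proves the claim. ∎

*Proof of part 2.* We reduce the bias by gradient steps on fresh data. This is a sample-split form of the polynomial bias corrections used, for example, by Kong and Valiant (2018). We combine it with the standard median device.

Use only half of the observations $i>n_1$ in Step 2. The argument of Section S2.1 is unchanged, and we work on its high-probability events. Let $m=\lceil\frac14\sqrt{\log R_n}\rceil$ and $\mathcal B'=\mathcal B(\hat S,Me^m)$. By (S3), and since $R_n\le n$, we have $\#\mathcal B'\le Cne^m\le n^2$.

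Let $\theta^*$ minimize $(x-\theta)^T\Sigma(x-\theta)$ over vectors supported on $\mathcal B'$. By (A.1), (S3) and (S6), $|\theta^*-\theta|\le C\nu e^{-\gamma m}$. By (S7),
$$D_0:=\hat\theta-\theta^*=W+\Delta_2,\qquad |\Delta_2|\le C\nu,\qquad |D_0|^2\le C\log n.$$

Divide the unused observations into $\lceil24\log n\rceil$ groups, and each group into $m$ batches of size $n'\asymp n/(m\log n)$. In each group, start from $x_0=\hat\theta$ and iterate
$$x_l=x_{l-1}+\frac1{\kappa n'}\sum_{i\in\text{batch }l}Z_{i,\mathcal B'}(Y_i-Z_i^Tx_{l-1}).$$
Put $D_l=x_l-\theta^*$ and $A=I-\Sigma_{\mathcal B'\mathcal B'}/\kappa$. Then $\|A\|\le1-\kappa^{-2}$ and $D_l=AD_{l-1}+\xi_l$, where the $\xi_l$ are martingale differences.

By (A.1) and the Cauchy–Schwarz inequality, $\xi_l$ has conditional variance at most $C(1+|D_{l-1}|^2)/n'$ in every unit direction. Conditionally on the data used in Steps 1 and 2, it follows that
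$$1+\mathbb E|D_l|^2\le(Cme^m\log n)(1+\mathbb E|D_{l-1}|^2).$$
Each coordinate of $D_m-A^mD_0=\sum_lA^{m-l}\xi_l$ is therefore centered, with variance at most
$$n^{-1}(Cme^m\log n)^{m+2}\le n^{-1}R_n^{1/2}\le\nu^2R_n^{-1/2}.$$
The first inequality holds because $(m+2)(C+2m+\log\log n)\le\{3/8+o(1)\}\log R_n$.

Let $\check\theta$ be the coordinatewise median of $x_m$ over the groups. By the inequalities of Chebyshev and Hoeffding, every coordinate of $\check\theta-\theta^*-A^mD_0$ has size at most $2\nu R_n^{-1/4}$, except with probability $n^2\cdot n^{-3}$.

The matrix $A$ is determined by the screening sample. Hence $A^mW$ is conditionally Gaussian, and with high probability its coordinates have size at most $C(\log n/n)^{1/2}=C\nu R_n^{-1/2}$. Also $|A^m\Delta_2|\le C\nu e^{-m/\kappa^2}$. Together these bounds give
$$\sup_\alpha|\check\theta_\alpha-\theta_\alpha|\le C\nu e^{-cm}.$$
Applying (S4) with $Q=He^{cm/(\gamma+1/2)}$ gives the stated uniform error. The sets on which the estimate exceeds this error bound in absolute value recover the subregions at three times the bound. ∎

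### S2.3 Proof of Proposition 1

*Part 1.* B-splines are nonnegative, sum to one and have integrals at most $1/M_n$. Thus
$$\sum_k\langle X,B_k\rangle^2\le\sum_k\int B_k\int X^2B_k\le A^2/M_n.$$
The matrix $(M_n/n)U^TU$ therefore has trace at most $A^2$, and its dimension is at least $M_n$.

*Part 2.* Take $X=\sum q^{-1}\xi_{qk}\psi_{qk}$ with independent random signs and a basis with $p\ge2$. This covariate is bounded in $L^2$ and satisfies (A.1) with $a=1$.

In the notation of Cao et al., take $\lambda_1=\lambda_2=n^{-2}$, $\varphi=\lambda_2^2$ and weight exponent $16$. Since their $M_n$ is $o(n^{1/4})$, all four of their tuning conditions hold.

A spline $f=\sum x_kB_k$ satisfies $\|f\|_2^2\ge c|x|^2/M_n$ and $\sum q^2\langle f,\psi_{qk}\rangle^2\le C(\|f\|_2^2+\|f'\|_2^2)\le CM_n^2\|f\|_2^2$. By the Cauchy–Schwarz inequality, $\mathbb E\langle X,f\rangle^2\ge c|x|^2/M_n^3$. Lemma 2 then gives $U^TU/n\succeq n^{-1}I$ with probability tending to one.

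The penalty is convex with Lipschitz constant $O_p(n^{-2})$. Hence FadDoS differs from least squares by $O_p(n^{-1})$. By the trace bound, the least squares estimate at $t$ is conditionally normal with variance at least $c/n$. It lies in $[-n^{-3/4},n^{-3/4}]$ with probability tending to zero, which proves the claim. ∎

### S2.4 Proof of Theorem 3

*Part 1.* Work on the event (S8). If $|\beta_j(t)|\le\tau/2$, then $|\bar\beta_j(t)|\le\tau$ and $\hat\beta_j(t)=0$. If $|\beta_j(t)|\ge2\tau$, then $\bar\beta_j(t)$ has the correct sign and exceeds $\tau$ in absolute value, so the clipped term cannot change its sign. Every active function has $\|\beta_j\|_\infty\ge b\ge2\tau$, by (A.3), (A.4) and (S1). This proves global selection.

*Part 2.* Here $\chi\to0$, so $M=n^{2/(2\gamma+1)}\ge H_1$. Since $t\in S_j$, the vector $g$ is supported on $\mathcal B(S,M)$.

Lemma 1(4) and the Cauchy–Schwarz inequality give $\sum_{q\le Q}\sum_k\psi_{qk}(t)^2\ge cQ$, and this sum is also at most $CQ$. For a small constant $c'$, the resolutions in $(c'H_1,H_1]$ therefore contribute at least $cH_1/2$. Hence
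$$V(S)\asymp V(S^\rho)\asymp|g|^2\asymp H_1^{2a+1}.$$

We have
$$\hat V=\max\Big\{2g^Tx-\frac1n\sum_{i>n_1}(Z_i^Tx)^2:\ \operatorname{supp}x\subseteq\mathcal B(\hat S,M)\Big\}.$$
By (S2) and (S3), $\#\mathcal B(S^\rho,M)=o(n)$, and $n_1=o(n)$. Lemma 2 and (S6) give the upper bound on $\hat V$. For the lower bound, insert the deterministic maximizer that defines $V(S)$ and apply Chebyshev's inequality. The same two steps give the stated variance of the oracle estimator.

By (S7),
$$g^T\hat\theta-\beta_j(t)=g^TW+g^T\Delta_1+O(H_1^{-\delta}).$$
The first term is conditionally $N(0,\sigma^2\hat V/n)$. The second is at most $(\hat V/n)^{1/2}|f|$ in absolute value, and $|f|=o_p(1)$ by (S2). The third is $o_p\{(\hat V/n)^{1/2}\}$ because $n/H_1^{2\gamma+1}\to0$. This proves the normal limit for $g^T\hat\theta$.

Finally,
$$(\hat V/n)^{1/2}=O_p\{n^{-\delta/(2\gamma+1)}(\log\log n)^{a+1/2}\}=o_p(\tau).$$
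Together with (S8), this shows that $\hat\beta_j(t)=g^T\hat\theta$ with probability tending to one.

*Part 3.* It suffices to prove $V(S^\rho)/V(S)\to1$. Restrict attention to indices with $j\in\mathcal A$, so that $\Sigma$ is a fixed bounded operator. Let $t_\alpha$ be the midpoint of $I_{qk}$, and let $D$ be the diagonal operator with entries $|t_\alpha-t|$.

We first show that $\Sigma D-D\Sigma$ is compact, by the argument of Kasparov's lemma (Higson and Roe, 2000). Divide $[0,1]$ into $N$ equal intervals, and let $P_i$ project onto the indices whose midpoint lies in the $i$th interval.

Suppose $|i-i'|\ge2$. Apart from finitely many rows and columns, the entries of $P_i\Sigma P_{i'}$ involve wavelets with vanishing moments whose supports are at least $1/(2N)$ apart. Integrating by parts $p$ times in each variable and using (A.5) bounds these entries by a constant times $(qq')^{a-p-1/2}$. They are square summable because $p>a$. Thus $P_i\Sigma P_{i'}$ is compact.

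Let $d_i$ be the distance from $t$ to the center of the $i$th interval, and let $D_N=\sum d_iP_i$. Then $\|D-D_N\|\le1/N$ and
$$\Sigma D_N-D_N\Sigma=\sum_{i,i'}(d_{i'}-d_i)P_i\Sigma P_{i'}.$$
The terms with $|i-i'|=1$ sum to an operator of norm at most $2\kappa/N$, and the others are compact. So $\Sigma D-D\Sigma$ is a norm limit of compact operators.

Now rescale $g$ to unit length. Each coordinate of $g$ then tends to zero. Also $|Dg|\to0$, since $|t_\alpha-t|\le C/q$ on the support of $g$. Let $P_+$ project onto $\mathcal B(S^\rho,M)$, and let $u$ be the maximizer that defines $V(S^\rho)$. Then $P_+\Sigma u=g$ and $|u|\le\kappa$.

As $\rho\to0$ and $M\to\infty$, each index is eventually inside $\mathcal B(S^\rho,M)$ or eventually outside it. A weak limit point $u_*$ of $u$ vanishes on indices of the second kind, and $\Sigma u_*$ vanishes on indices of the first kind. Hence $u_*^T\Sigma u_*=0$, and so $u\to0$ weakly. By compactness,
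$$P_+\Sigma Du=Dg+P_+(\Sigma D-D\Sigma)u\to0$$
in norm. Since $Du=P_+Du$, (A.1) gives $|Du|\to0$.

By the choice of $t$, some $\varepsilon$-neighborhood of $t$ is, for each $l$, either contained in the support of $\beta_l$ or disjoint from it. Once $\rho<\varepsilon/2$, every index in $\mathcal B(S^\rho,M)\setminus\mathcal B(S,M)$ satisfies $|t_\alpha-t|\ge\varepsilon/4$, apart from a fixed finite set of indices. Since $|Du|\to0$ and $u\to0$ weakly, the restriction $u'$ of $u$ to $\mathcal B(S,M)$ satisfies $|u-u'|\to0$. Therefore
$$V(S^\rho)\ge V(S)\ge2g^Tu'-u'^T\Sigma u'=V(S^\rho)-o(1).$$
Since $V(S)\ge1/\kappa$, the ratio tends to one. ∎
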